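# Randomized Message Passing on Triples Is Governed by the Removal Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for entropy-regularized MAP inference rest on a projection step: pseudo-marginals that are nearly consistent on average lie near the local polytope, however many variables and labels there are. We ask whether this remains true at the next Sherali–Adams level, which enforces consistency on all triples. We show that a projection bound independent of the number of variables exists, and that for binary labels it is quantitatively equivalent to the cycle removal lemma of extremal graph theory. The same bound determines, up to polynomial changes, how many sweeps accelerated randomized message passing needs to certify the optimal value to error $\varepsilon$ per pair. That number is bounded independently of the model size, but it is superpolynomial in $1/\varepsilon$ and at least exponential in the number of labels $d$. The lower bounds also hold without acceleration. In contrast, the same updates applied in greedy order need the equivalent of only $O(d^4\varepsilon^{-2}\log d)$ sweeps.

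## 1. Introduction

Maximum a posteriori (MAP) inference in a discrete Markov random field is commonly relaxed to a linear program over the local polytope $\mathbb L_2$. Adding an entropy term gives a smooth dual, and block minimization of that dual is a message passing algorithm. Lee, Pacchiano, Bartlett and Jordan (2020), henceforth LPBJ, analyzed randomized versions of these algorithms and showed how to accelerate them.

The beliefs produced by message passing violate the consistency constraints, and the violations are called slacks. LPBJ repair them with the optimal transport rounding of Altschuler et al. (2017). A mean squared slack of $\varepsilon^2/16$ can be removed by moving the edge marginals by $\varepsilon$ on average, for any graph and any label set.

When $\mathbb L_2$ is loose, the usual remedy is to add marginals on triples. Repair is then no longer local. Three pair marginals may admit no joint distribution, and changing one of them disturbs every other triple that contains it. In this paper we study what becomes of the projection bound, and of the algorithms, in this setting.

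### 1.1 Related Work

**MAP Inference.** Meshi et al. (2012) gave rates for greedy and randomized smooth message passing, and Lee, Pacchiano and Jordan (2020) gave rounding guarantees. Recent work treats Bregman projections and block acceleration for more general entropy-regularized linear programs (Peyré, 2026; Podlipnova et al., 2026). The constants in such rates depend on the size or conditioning of the program, and we determine how this dependence behaves for triples. Sontag et al. (2008) tighten relaxations by adding triples greedily. Greedy update orders are known to help in belief propagation (Elidan et al., 2006) and in coordinate descent (Nutini et al., 2015).

**Removal Lemmas.** Ruzsa and Szemerédi (1978) proved that a graph with few triangles can be made triangle-free by deleting few edges, and that the dependence is not polynomial. Fox (2011) gave an upper bound that is a tower of logarithmic height; see Conlon and Fox (2013) for a survey. The closest results to our projection bound are the correction theorem for almost-metrics of Zatitskiy and Petrov (2012) and the general removal theorems of Austin and Tao (2010) and Petrov (2013). These are qualitative, and in view of them we do not claim the mere existence of a projection bound as new. We know of no earlier link between removal lemmas and the convergence of message passing.

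### 1.2 Contributions

We introduce the *projection modulus* $\delta_d(\varepsilon)$, the least mean squared slack of a point at distance at least $\varepsilon$ from the triple relaxation. We prove the following.

- For two labels, the modulus is bounded above and below in terms of the cycle removal function (Theorem 1).
- For every $d$ it has an explicit positive lower bound, but it decays at least exponentially in $d$ (Theorem 2).
- The number of sweeps needed by accelerated message passing is polynomially related to $1/\delta_d$ (Theorem 3).
- Greedy message passing does not depend on the modulus (Theorem 4).

### 1.3 Notation

There are $n\ge3$ variables, indexed by $V$, with labels in a set $\chi$ of size $d\ge2$. A *region* $a$ is a pair $e\subseteq V$ or a triple $T\subseteq V$. A *link* is $b=(T,e)$ with $e\subset T$. There are $m=\binom n2$ pairs and $q=m(n-2)$ links.

We write $u_a$ for the uniform distribution on $\chi^a$, $\operatorname{osc}f=\max f-\min f$, and $\operatorname{tow}(h)$ for a tower of twos of height $h$. Logarithms are natural, implicit constants are absolute, and $0<\varepsilon\le1/3$.

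## 2. Smooth Message Passing on Triples

### 2.1 Slack and the Projection Modulus

Every pair has a cost $C_e:\chi^e\to[-1,1]$. Absent edges have zero cost, and vertex costs are absorbed into pairs. A *marginal vector* $\mu$ assigns a distribution $\mu_a$ on $\chi^a$ to each region. Let $S_{T,e}$ be the marginal of $\mu_T$ on $e$. The *slack* of a link is $\nu_{T,e}=S_{T,e}-\mu_e$. The Sherali–Adams relaxation on triples is

$$\mathrm{OPT}=\min_{\mu\in\mathbb L_3}\langle C,\mu\rangle,\qquad \mathbb L_3=\{\mu:\nu=0\},\qquad \langle C,\mu\rangle=\sum_e\langle C_e,\mu_e\rangle .$$

**Definition 1 (Projection modulus).** Let

$$\sigma(\mu)=\frac1q\sum_b\|\nu_b\|_1^2,\qquad \operatorname{dist}(\mu)=\min_{\widehat\mu\in\mathbb L_3}\frac1m\sum_e\|\mu_e-\widehat\mu_e\|_1 .$$

Then $\delta_d(\varepsilon)$ is the infimum of $\sigma(\mu)$ over all $n$ and all $\mu$ with $\operatorname{dist}(\mu)\ge\varepsilon$.

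The lemmas of this section are proved in Appendix A.

**Lemma 1.** *The modulus is nonincreasing in $d$, and $\delta_d(\varepsilon)\le\varepsilon^2$. If $\delta_d(\varepsilon)>0$, then every $\mu$ satisfies $\operatorname{dist}(\mu)\le\varepsilon+\varepsilon\sqrt{\sigma(\mu)/\delta_d(\varepsilon)}$.*

Repair is easy when *every* slack is small. One corrects the tables linearly and mixes with the uniform distribution, as in Raghavendra and Steurer (2009).

**Lemma 2.** *Let $g=\max_b\|\nu_b\|_\infty$. In $O(n^3d^3)$ operations one can compute $\widehat\mu\in\mathbb L_3$ such that, for all $a$, $\|\widehat\mu_a-\mu_a\|_1\le48d^2g$ and $\widehat\mu_a\le\mu_a+48d^2g\,u_a$ entrywise.*

### 2.2 Entropy-Regularized Updates

Messages $\lambda_{T,e}:\chi^e\to\mathbb R$ define the costs

$$C^\lambda_e=C_e-\sum_{T\supset e}\lambda_{T,e},\qquad C^\lambda_T=\sum_{e\subset T}\lambda_{T,e}.$$

For any $\mu$ with slack $\nu$,

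$$\sum_a\langle C_a^\lambda,\mu_a\rangle=\langle C,\mu\rangle+\langle\lambda,\nu\rangle. \tag{1}$$

Hence $D(\lambda)=\sum_a\min C_a^\lambda$ is a lower bound on $\mathrm{OPT}$. We measure its quality by

$$\operatorname{gap}(\lambda)=(\mathrm{OPT}-D(\lambda))/m .$$

For a regularization parameter $\eta>0$, the smooth dual and the beliefs are

$$L(\lambda)=\frac1\eta\sum_a\log\sum_{x\in\chi^a}e^{-\eta C_a^\lambda(x)},\qquad \mu_a^\lambda\propto e^{-\eta C_a^\lambda}.$$

The function $L$ is convex, and $\nabla L(\lambda)=-\nu^\lambda$, where $\nu^\lambda$ is the slack of $\mu^\lambda$. Since $\sum_a|a|=mn$,

$$-D(\lambda)\le L(\lambda)\le-D(\lambda)+\frac{mn\log d}{\eta}. \tag{2}$$

We assume $\eta\ge n$ throughout. For smaller $\eta$, the smoothing term in (2) is at least of the order of the whole range of the objective.

The update $\mathsf{EMP}_b(\lambda)$ for $b=(T,e)$ adds $\frac1{2\eta}\log(S^\lambda_{T,e}/\mu_e^\lambda)$ to $\lambda_b$ and keeps the other messages. This is the edge message passing update of LPBJ, moved up one level. We track it through the quantities

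$$s_a(\lambda)=\eta^{-1}\,\mathrm{KL}(u_a\|\mu_a^\lambda).$$

**Lemma 3.**

1. *Each $s_a$ is convex, $0\le s_a\le\operatorname{osc}C_a^\lambda$, and*
$$d^{-3}\operatorname{osc}C_a^\lambda\le\langle u_a,C_a^\lambda\rangle-\min C_a^\lambda\le s_a+|a|\log d/\eta .$$
2. *The function $\sum_as_a-L$ is constant. Hence $L(0)-\inf L\le\sum_as_a(0)\le2m$.*
3. *The update at $(T,e)$ decreases $L$ by at least $\|\nu^\lambda_{T,e}\|_1^2/(4\eta)$. Among the $s_a$ it changes only $s_e$ and $s_T$, and the new values satisfy $s_e'+s_T'\le s_e+s_T$ and $s_e'\le(s_e+s_T)/2$.*

### 2.3 Randomized Algorithms

Start from $\lambda^{(0)}=v^{(0)}=0$. At step $k$, draw a uniform link $b_k$ and set

$$y^{(k)}=(1-\theta_k)\lambda^{(k)}+\theta_kv^{(k)},\qquad \lambda^{(k+1)}=\mathsf{EMP}_{b_k}(y^{(k)}).$$

The *standard* algorithm has $\theta_k=0$ and $v^{(k)}=0$. The *accelerated* algorithm has $\theta_{-1}=1$, takes $\theta_k>0$ with $\theta_k^2=(1-\theta_k)\theta_{k-1}^2$, and changes one block of $v$:

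$$v^{(k+1)}_{b_k}=v^{(k)}_{b_k}+\frac{\nu^{y^{(k)}}_{b_k}}{2q\eta\theta_k}.$$

This is the iteration analyzed in the proof of LPBJ's Lemma 4. Their pseudocode differs by a factor of two in the step for $v$, and copies the untouched blocks from $\lambda^{(k)}$. A *sweep* is $q$ steps.

Put $A_k=1$ for the standard algorithm and $A_k=\theta_{k-1}^{-2}$ for the accelerated one. In both cases $A_0=1$ and

$$A_{k+1}y^{(k)}=A_k\lambda^{(k)}+(A_{k+1}-A_k)v^{(k)}. \tag{3}$$

In the accelerated case $\frac12\le\theta_k^{-1}-\theta_{k-1}^{-1}\le1$, so $A_k\ge k^2/4$ and $\theta_k^{-1}\le k+2$.

## 3. Main Results

### 3.1 The Size of the Modulus

Consider a graph with parts $V_1,\dots,V_\ell$ of equal size $N$, whose edges join cyclically consecutive parts. A *transversal cycle* has one vertex in each part. Let $\tau_\ell(\varepsilon)$ be the infimum of the number of transversal cycles divided by $N^\ell$, over all such graphs in which destroying these cycles requires at least $\varepsilon N^2$ edge deletions.

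The cycle removal lemma states that $\tau_\ell(\varepsilon)>0$. The construction of Ruzsa and Szemerédi (1978) gives $\tau_3(\varepsilon)\le\exp(-\Omega(\log^2(1/\varepsilon)))$.

**Theorem 1.** *For every $\ell\ge3$,*

$$\delta_2(\varepsilon/\ell^4)\le4\,\tau_\ell(\varepsilon)^{1/(\ell-2)} .$$

*Conversely, for an absolute constant $c>0$,*

$$\delta_2(\varepsilon)\ge c\,\varepsilon^4\min_{3\le\ell\le\lceil10/\varepsilon\rceil}\tau_\ell(c\varepsilon^6)^2 .$$

**Theorem 2.** *For every $d$,*

$$1/\delta_d(\varepsilon)\le\operatorname{tow}\big(O(d^2\varepsilon^{-1}\log(d/\varepsilon))\big).$$

*Moreover, $\delta_d(1/15)\le e^{-\Omega(d)}$.*

Thus the projection bound for $\mathbb L_2$ keeps its independence of $n$ on triples. It loses both its polynomial dependence on $\varepsilon$ and its independence of $d$. The proofs are in Appendices B and C.

### 3.2 The Modulus Determines the Number of Sweeps

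**Theorem 3.**

1. *Let $\eta=n\log d/\varepsilon$. On every instance, after $t\ge4d\sqrt{\log d/\delta_d(\varepsilon)}$ sweeps, the accelerated algorithm has expected gap at most $3\varepsilon$.*
2. *For every marginal vector $\mu$ there is a cost $C$ on the same variables such that, for both algorithms and all $\eta\ge n$, $t\ge1$ and $K\le tq$,*
$$\mathbb E\operatorname{gap}(\lambda^{(K)})\ge\operatorname{dist}(\mu)-O\big(d^4t^6\sqrt{\sigma(\mu)}\big).$$
*In particular, reaching expected gap $\varepsilon$ takes $\Omega\big((\varepsilon/d^4)^{1/6}\,\delta_d(2\varepsilon)^{-1/12}\big)$ sweeps in the worst case.*

Combining the three theorems gives the following.

**Corollary 1.** *The accelerated algorithm reaches expected gap $\varepsilon$ in a number of sweeps that depends only on $d$ and $\varepsilon$. In the worst case, both algorithms need $\exp(\Omega(\log^2(1/\varepsilon)))$ sweeps when $d=2$, and $e^{\Omega(d)}$ sweeps when $\varepsilon=1/30$.*

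The hard instances are large, so there is no conflict with rates that are polynomial in $n$.

The reductions also run from algorithms to combinatorics. Any bound on the number of sweeps that is independent of $n$, for either algorithm, implies the triangle removal lemma. For $d=2$, the accelerated algorithm has a bound that is a tower of fixed height in $1/\varepsilon$ if and only if $1/\tau_\ell(\varepsilon)$ has such a bound in $\ell/\varepsilon$.

We prove Theorem 3 by showing that a large modulus yields a dual certificate of small norm, and then that randomized messages grow too slowly to form a large one.

#### 3.2.1 A Small Dual Certificate

*Proof of part 1.* Write $\delta=\delta_d(\varepsilon)$ and $r=\varepsilon md/\sqrt{q\delta}$. Since $\sigma(\mu)\le d^2\|\nu\|_2^2/q$, Lemma 1 gives, for every $\mu$,

$$\langle C,\mu\rangle\ge\mathrm{OPT}-m\operatorname{dist}(\mu)\ge\mathrm{OPT}-\varepsilon m-r\|\nu\|_2 .$$

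By (1) and the minimax theorem,

$$\max_{\|z\|_2\le r}D(z)=\min_\mu\big(\langle C,\mu\rangle+r\|\nu\|_2\big)\ge\mathrm{OPT}-\varepsilon m .$$

Let $z$ attain the maximum. By (2), $L(z)\le-\mathrm{OPT}+2\varepsilon m$.

We now run the acceleration argument of LPBJ against $z$ in place of a dual optimum. Let $a_k=1/\theta_k=A_{k+1}-A_k$ and $\nu=\nu^{y^{(k)}}$, and note that $A_{k+1}=a_k^2$. Conditionally on the past,

$$\begin{aligned}
A_{k+1}\mathbb EL(\lambda^{(k+1)})&\le A_{k+1}L(y^{(k)})-\tfrac{a_k^2}{4q\eta}\|\nu\|_2^2,\\
A_{k+1}L(y^{(k)})&\le A_kL(\lambda^{(k)})+a_kL(z)-a_k\langle\nu,v^{(k)}-z\rangle,\\
q^2\eta\,\mathbb E\|v^{(k+1)}-z\|_2^2&=q^2\eta\|v^{(k)}-z\|_2^2+a_k\langle\nu,v^{(k)}-z\rangle+\tfrac{a_k^2}{4q\eta}\|\nu\|_2^2 .
\end{aligned}$$

The first line is Lemma 3, the second is convexity together with (3), and the third expands the square. Adding them shows that $A_k(L(\lambda^{(k)})-L(z))+q^2\eta\|v^{(k)}-z\|_2^2$ does not increase in expectation. For $K=tq$,

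$$\mathbb EL(\lambda^{(K)})-L(z)\le\frac{8m}{t^2q^2}+\frac{4\eta r^2}{t^2}\le\frac m{t^2}+\frac{12\varepsilon md^2\log d}{\delta t^2}\le\varepsilon m,$$

where we used $n/(n-2)\le3$ and $\delta\le\varepsilon^2$. Since $D\ge-L$, the claim follows. ∎

#### 3.2.2 Slow Growth of Messages

An exact block minimization can be far longer than a gradient step, so step sizes alone do not bound the messages. We instead follow the quantities $s_a$ as they move into the regions containing a given vertex, then a given pair, then a given triple.

**Lemma 4.** *For both algorithms, every link $b$, and $K\le tq$ with $t\ge1$,*
$$\mathbb E\operatorname{osc}\lambda_b^{(K)}=O(d^4t^6/n).$$

*Proof.* For a function $F\ge0$ of the messages, define

$$[F]=\frac1{qA_K}\sum_{k<K}A_{k+1}\mathbb EF(y^{(k)}),\qquad F^*=\max_{k\le K}\mathbb EF(v^{(k)}).$$

Suppose that $F$ is convex and has *drift at most $P-Q$* for some functions $P,Q\ge0$. By this we mean that, for all $y$,

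$$\sum_b\big(F(\mathsf{EMP}_b(y))-F(y)\big)\le P(y)-Q(y).$$

Then (3) and the drift bound give

$$\begin{aligned}
A_{k+1}\mathbb EF(y^{(k)})&\le A_k\mathbb EF(\lambda^{(k)})+(A_{k+1}-A_k)F^*,\\
A_{k+1}\mathbb EF(\lambda^{(k+1)})&\le A_{k+1}\mathbb EF(y^{(k)})+q^{-1}A_{k+1}\mathbb E(P-Q)(y^{(k)}).
\end{aligned}$$

We telescope, using $F(\lambda^{(0)})\le F^*$. The full sum gives the first inequality below. The partial sums bound each $A_{k+1}\mathbb EF(y^{(k)})$ by $A_K(F^*+[P])$, which gives the second:

$$\mathbb EF(\lambda^{(K)})+[Q]\le F^*+[P],\qquad [F]\le t\,(F^*+[P]). \tag{4}$$

For $U\subseteq V$ with $|U|\le3$, define the convex functions

$$M_U=\sum_{a\supseteq U}s_a,\qquad N_U=\sum_{e\supseteq U}s_e .$$

*The momentum sequence.* Each link is drawn with probability $1/q$, and slacks have oscillation at most $2$. Hence

$$\mathbb E\operatorname{osc}v_b^{(k)}\le\sum_{j<K}\frac{j+2}{q^2\eta}\le\frac{2t^2}n .$$

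By Lemma 3, $s_T^*\le6t^2/n$ and $s_e^*\le2+2t^2$. Counting the regions that contain $U$ gives

$$N_U^*\le M_U^*\le10\,t^2n^{2-|U|}.$$

*The drifts.* By Lemma 3, an update at $(T,e)$ can increase $M_U$ only if $U\subseteq T$ and $U\not\subseteq e$. In that case $T=e\cup\{i\}$ with $i\in U$ and $e\supseteq U\setminus\{i\}$, and the increase is at most $s_e$. So $M_U$ has drift at most $\sum_{i\in U}N_{U\setminus\{i\}}$.

The same update increases $s_e$ by at most $(s_T-s_e)/2$. So $N_U$ has drift at most $\frac32M_U-\frac{n-2}2N_U$. Now (4) gives

$$[M_U]\le t\Big(M_U^*+\sum_{i\in U}[N_{U\setminus\{i\}}]\Big),\qquad [N_U]\le\frac{2N_U^*+3[M_U]}{n-2}.$$

Induction on $|U|$, starting from $U=\emptyset$, yields

$$[M_U]=O(t^{|U|+3}n^{2-|U|}),\qquad [N_U]=O(t^{|U|+3}n^{1-|U|}).$$

In particular, $[s_T]=[M_T]=O(t^6/n)$ and $[s_e]=[N_e]=O(t^5/n)$.

*The message itself.* Take $F=\operatorname{osc}\lambda_b$ with $b=(T,e)$. Only the update at $b$ changes $F$. Since $\operatorname{osc}\log S_{T,e}\le\operatorname{osc}\log\mu_T$, the drift is at most

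$$\tfrac12(\operatorname{osc}C_T^\lambda+\operatorname{osc}C_e^\lambda)\le d^3(s_T+s_e+5\log d/\eta).$$

Apply the first inequality in (4), using $[1]\le t$ and $\eta\ge n$. ∎

#### 3.2.3 Completing the Proof

*Proof of part 2.* By the minimax theorem,

$$m\operatorname{dist}(\mu)=\max_{\|C\|_\infty\le1}\ \min_{\widehat\mu\in\mathbb L_3}\langle C,\widehat\mu-\mu\rangle .$$

Choose a maximizing $C$, so that $\mathrm{OPT}=\langle C,\mu\rangle+m\operatorname{dist}(\mu)$. Let $\nu$ be the slack of $\mu$. Each $\nu_b$ sums to zero, so (1) gives

$$D(\lambda)\le\langle C,\mu\rangle+\sum_b\operatorname{osc}(\lambda_b)\|\nu_b\|_1 .$$

The bound follows from Lemma 4 and $\sum_b\|\nu_b\|_1\le mn\sqrt{\sigma(\mu)}$. For the last statement, choose $\mu$ with $\operatorname{dist}(\mu)\ge2\varepsilon$ and $\sigma(\mu)\le2\delta_d(2\varepsilon)$. ∎

## 4. Greedy Scheduling

In the hard instances a few triples carry all the slack, and uniform sampling rarely visits them. The *greedy* algorithm starts from $\lambda=0$ and always updates a link that maximizes $\|\nu_b^\lambda\|_\infty$. It stops when this maximum is at most $g_0=\varepsilon/(120d^2)$, and then applies Lemma 2 to $\mu^\lambda$.

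**Theorem 4.** *With $\eta=n\log d/\varepsilon$, the greedy algorithm stops after $O(q\,d^4\varepsilon^{-2}\log d)$ updates, each costing $O(d^3+d^2\log n)$ arithmetic operations. It returns $\widehat\mu\in\mathbb L_3$ and $\lambda$ with $\langle C,\widehat\mu\rangle-D(\lambda)\le2\varepsilon m$.*

*Proof.* At any iterate, let $g$ be the maximum slack, let $\widehat\mu$ be given by Lemma 2, and put $\bar C_a=C_a^\lambda-\min C_a^\lambda\ge0$.

Since $\eta\bar C_a\le-\log\mu_a^\lambda$, we have $\sum_a\langle\bar C_a,\mu_a^\lambda\rangle\le\varepsilon m$. Since $L$ never increases, Lemma 3 gives $\sum_a\langle\bar C_a,u_a\rangle\le(2+\varepsilon)m$. By (1) and Lemma 2,

$$\langle C,\widehat\mu\rangle-D(\lambda)=\sum_a\langle\bar C_a,\widehat\mu_a\rangle\le(\varepsilon+120d^2g)m .$$

This proves the guarantee at termination. Together with (2), it also gives $L(\lambda)-\inf L\le360d^2gm$ whenever $g>g_0$.

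Consider the updates made with $g\in(h,2h]$, where $h=2^jg_0$. At the first of them, $L-\inf L\le720d^2hm$. Each lowers $L$ by at least $h^2/(4\eta)$, so there are $O(d^2m\eta/h)$ of them. Summing over $j\ge0$ gives the stated count.

To find the greedy link, keep the values $\{S_{T,e}(x)\}_{T\supset e}$ in a balanced search tree for each $e$ and $x$. Keep the pairs in a heap keyed by their largest slack. An update changes two beliefs, $3d^2$ tree entries and three heap keys. ∎

The instances of Appendix C.2 have $d=\Theta(\log n)$ labels. On them, constant accuracy takes $n^3\operatorname{polylog}n$ operations with greedy scheduling, and $n^{3+\Omega(1)}$ updates with either randomized algorithm.

## 5. Conclusion

On triples, the projection step behind smooth message passing becomes a removal lemma, and accelerated randomized message passing inherits its bounds. Momentum cannot make the number of sweeps polynomial in $d$ and $1/\varepsilon$, whereas greedy scheduling does.

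Several questions remain. We have not matched the exponents $1/2$ and $1/12$ in Theorem 3, and that theorem concerns the dual bound only. For the standard algorithm we prove the lower bound but no upper bound independent of $n$. It would also be natural to relate higher Sherali–Adams levels to hypergraph removal.

## A. Omitted Proofs of Section 2

### A.1 Proof of Lemma 1

Adding an unused label preserves $\sigma$. It cannot decrease the distance, because merging the new label with an old one preserves consistency and contracts $\ell_1$ distances. This gives monotonicity in $d$.

Next take $n=3$ and $d=2$. Let $\mu_T$ be uniform on the six nonconstant labelings. Let each $\mu_e$ be invariant under flipping both labels, with disagreement probability $2/3+\varepsilon/2$. Then $\sigma=\varepsilon^2$. In $\mathbb L_3$ the three disagreement probabilities sum to at most $2$, so $\operatorname{dist}(\mu)\ge\varepsilon$.

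Finally, suppose $\operatorname{dist}(\mu)=\rho>\varepsilon$, with nearest point $\widehat\mu$. The vector $\widehat\mu+(\varepsilon/\rho)(\mu-\widehat\mu)$ has distance $\varepsilon$ and mean squared slack $(\varepsilon/\rho)^2\sigma(\mu)$. The latter is therefore at least $\delta_d(\varepsilon)$. ∎

### A.2 Proof of Lemma 2

Let $f_a=\mu_a/u_a$ and $h=d^2g$. Write $\mathbb E_e$ and $\mathbb E_i$ for uniform averaging over the labels outside $e$ and $i$. Then $|\mathbb E_ef_T-f_e|\le h$.

For each $i$, fix a pair $e'\ni i$ and put $f_i=\mathbb E_if_{e'}$. Any two pairs containing $i$ lie in a common triple. So $|\mathbb E_if_e-f_i|\le2h$ and $|\mathbb E_if_T-f_i|\le3h$ for all $e,T\ni i$. Define

$$\tilde f_e=f_e+\sum_{i\in e}(f_i-\mathbb E_if_e),\qquad
\tilde f_T=f_T+\sum_{e\subset T}(\tilde f_e-\mathbb E_ef_T)-\sum_{i\in T}(f_i-\mathbb E_if_T).$$

Direct averaging gives $\mathbb E_i\tilde f_e=f_i$ and $\mathbb E_e\tilde f_T=\tilde f_e$. Also $|\tilde f_e-f_e|\le4h$ and $|\tilde f_T-f_T|\le15h+9h=24h$.

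Set $\widehat\mu_a=(\tilde f_a+24h)u_a/(1+24h)$. These tables are normalized and consistent, and

$$\mu_a/(1+24h)\le\widehat\mu_a\le\mu_a+48h\,u_a .$$

The left inequality gives nonnegativity and the $\ell_1$ bound. ∎

### A.3 Proof of Lemma 3

Part 1 follows from

$$s_a=\langle u_a,C_a^\lambda\rangle+\eta^{-1}\log\langle u_a,e^{-\eta C_a^\lambda}\rangle$$

and $u_a(x)=d^{-|a|}$. Part 2 follows by summing this identity and applying (1) to $u\in\mathbb L_3$.

For part 3, the update replaces both $\mu_e$ and $S=S_{T,e}$ by $\sqrt{S\mu_e}/Z$, where

$$Z=\sum_x\sqrt{S(x)\mu_e(x)}\le1-\|\nu_{T,e}\|_1^2/8 .$$

As in LPBJ's Lemma 1, $L$ decreases by $-(2/\eta)\log Z$, which gives the stated improvement. By part 2, $s_e+s_T$ decreases by the same amount. Finally,

$$\eta s_e'=\tfrac12\mathrm{KL}(u_e\|\mu_e)+\tfrac12\mathrm{KL}(u_e\|S)+\log Z,$$

and $\mathrm{KL}(u_e\|S)\le\eta s_T$ by data processing. ∎

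## B. Proof of Theorem 1

For a binary pair table, let $z_{ij}$ denote the probability that $x_i\ne x_j$. Every point of $\mathbb L_3$ satisfies

$$z_{ik}\le z_{ij}+z_{jk},\qquad z_{ij}+z_{jk}+z_{ik}\le2. \tag{5}$$

Conversely, three flip-invariant tables that satisfy (5) in every order have a joint distribution. Let $i$ alone differ from the other two with probability $(z_{ij}+z_{ik}-z_{jk})/2$, and likewise for $j$ and $k$.

### B.1 From Few Cycles to Small Slack

Take a graph as in the definition of $\tau_\ell(\varepsilon)$, and write its transversal cycle density as $\kappa^{\ell-2}$. Its $\ell N$ vertices are our variables.

Let $h(i,j)$ be the absolute difference of the indices of the parts containing $i$ and $j$. For $1\le h(i,j)\le\ell-2$, let $p(i,j)$ be the number of paths from $i$ to $j$ with one vertex in each intermediate part, divided by $N^{h(i,j)-1}$. Call $i$ and $j$ *close* in either of two cases:

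- $1\le h(i,j)\le\ell-2$ and $p(i,j)\ge\kappa^{h(i,j)-1}$;
- $h(i,j)=\ell-1$ and $i,j$ are not adjacent.

Give each pair the flip-invariant table with

$$z_{ij}=\frac{h(i,j)+\mathbf 1[i,j\text{ not close}]}{2\ell}\le\frac12 .$$

*The slack is small.* A constraint in (5) can fail only if the part of $j$ lies strictly between those of $i$ and $k$, the pairs $ij$ and $jk$ are close, and $ik$ is not. Fix the three parts.

If $h(i,k)\le\ell-2$, a failing pair $ik$ satisfies

$$\frac1N\sum_jp(i,j)p(j,k)=p(i,k)<\kappa^{h(i,k)-1}.$$

Each failing $j$ contributes at least $\kappa^{h(i,k)-2}$ to the sum, so at most a $\kappa$ fraction of the $j$ fail.

If $h(i,k)=\ell-1$, each failing triple lies on at least $(\kappa N)^{\ell-3}$ transversal cycles. Hence at most $\kappa N^3$ triples fail.

Give every other triple a consistent joint distribution, and give the failing triples arbitrary ones. Then $\sigma(\mu)\le4\kappa$.

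*The distance is large.* A maximal family of edge-disjoint transversal cycles has at least $\varepsilon N^2/\ell$ members. On each, the edge between $V_1$ and $V_\ell$ has $z=1/2$, while the other values sum to $1/2-1/(2\ell)$. By (5), any point of $\mathbb L_3$ differs from $\mu$ by at least $1/\ell$ in total $\ell_1$ distance on that cycle. Since $m\le\ell^2N^2$, we get $\operatorname{dist}(\mu)\ge\varepsilon/\ell^4$. This proves the first inequality.

### B.2 From Cycle Removal to Projection

*Mark* some steps of a closed walk. A step $ij$ has weight $z_{ij}$ if unmarked and $1-z_{ij}$ if marked, with $z_{ii}=0$. A marking is *odd* if it marks an odd number of steps. We use the following classical description of the projections of the metric polytope (Barahona, 1993; Deza and Laurent, 1997, §27.3).

**Fact.** *Suppose binary tables on the edges of a graph $H$ on $V$ have consistent vertex marginals. If every oddly marked cycle of $H$ has weight at least $1$, then the tables extend to a point of $\mathbb L_3$.*

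This form follows by adding a root adjacent to all of $V$, with $z_{0i}=\Pr(x_i=1)$, because the cut and metric polytopes agree on four points.

Let $\gamma=\varepsilon/20$, $\ell=\lceil10/\varepsilon\rceil$ and $\sigma=\sigma(\mu)$.

*Consistent vertex marginals.* Let $p_i$ be the average of the $i$-marginals of the pairs containing $i$. Comparing two such pairs through their common triple shows that these marginals are, on average, within $2\sqrt\sigma$ of $p_i$.

Lemma 7 of Altschuler et al. (2017) corrects a table to prescribed marginals at an $\ell_1$ cost of at most twice the sum of the two marginal errors. Applying it moves the pair tables by at most $8\sqrt\sigma$ on average and leaves mean $\ell_1$ slack at most $9\sqrt\sigma$. We use the corrected tables from now on.

*Few violated walks.* Define the *defect* of a sequence in $V^r$ as the largest value of $(1-\text{weight})_+$ over odd markings of its closed walk. For $r=3$ the defect is zero if a vertex repeats. Otherwise, by (5), it is at most the sum of the three $\ell_1$ slacks.

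For $r>3$, triangulate the walk from its first vertex. Mark each chord in exactly one of its two triangles, choosing successively so that every triangle is odd. The $r-2$ triangles have total weight equal to that of the walk plus $r-3$. So the defect of the walk is at most the sum of their defects.

By Markov's inequality, for $3\le r\le\ell$, the fraction of sequences with defect above $\gamma$ is at most $\beta=27\ell\sqrt\sigma/\gamma$.

*Removing the violated walks.* Round step weights up to multiples of $\gamma/\ell$. A *state* records the parity of the marks so far and the accumulated rounded weight in $[0,1]$. The set $\Gamma$ of states has size $O(\varepsilon^{-2})$.

For each $r$, form a graph with $r$ parts, each a copy of $V\times\Gamma$, and with two kinds of edges:

- Join $(i,s)$ in one of the first $r-1$ parts to $(j,s')$ in the next if a marked or unmarked step $ij$ takes $s$ to $s'$.
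- Join $(j,s)$ in the last part to $(i,(\text{even},0))$ in the first if a step $ji$ takes $s$ to an odd state of weight below $1-\gamma$.

Transversal cycles project to sequences with defect above $\gamma$, so their density is at most $\beta$.

Put $\varepsilon'=\gamma/(\ell|\Gamma|^2)=\Omega(\varepsilon^6)$, and suppose that $\beta<\min_{3\le r\le\ell}\tau_r(\varepsilon')$. Then, in each graph, fewer than $\gamma n^2/\ell$ deletions destroy all transversal cycles. Delete the underlying pairs from the complete graph on $V$. This removes at most $\gamma n^2\le3\gamma m$ pairs. In the remaining graph $H$, every oddly marked cycle with at most $\ell$ edges has true weight at least $1-2\gamma$.

*Extending.* Mix each table on $H$ with the uniform table, giving the latter weight $4\gamma$. A step of weight $w$ now has weight $(1-4\gamma)w+2\gamma$. Oddly marked cycles with at most $\ell$ edges have weight at least $(1-4\gamma)(1-2\gamma)+6\gamma\ge1$. Longer ones have weight at least $2\gamma\ell\ge1$.

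By the Fact, the tables extend to $\mathbb L_3$. Since $\beta<1$ forces $\sqrt\sigma<\gamma/27$,

$$\operatorname{dist}(\mu)\le8\sqrt\sigma+8\gamma+6\gamma<\varepsilon .$$

Therefore $\operatorname{dist}(\mu)\ge\varepsilon$ implies $\beta\ge\min_r\tau_r(\varepsilon')$, which is the second inequality. ∎

## C. Proof of Theorem 2

### C.1 A Bound Independent of the Number of Variables

We use a coarse and a fine partition, as in Alon et al. (2000), and random representatives, as in Petrov (2013). Convexity lets us average over the representatives, so weak regularity suffices.

*Colors.* Let $\gamma=\varepsilon/(1000d^2)$. A *color* is a pair table whose entries are multiples of $1/\lceil d^2/\gamma\rceil$. The number $R$ of colors satisfies $\log R=O(d^2\log(d/\varepsilon))$. Choose colors $c(i,j)=c(j,i)^\top$ within $\ell_1$ distance $\gamma$ of $\mu_{ij}$, and let $c(i,i)$ be any symmetric color.

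Call three tables *good* if some distribution on $\chi^3$ has its three pair marginals within $\ell_1$ distance $2\gamma$ of them. Good triples of tables form a convex set. By Markov's inequality, the fraction $\beta$ of $(i,j,k)\in V^3$ whose colors are not good satisfies

$$\beta\le3/n+3\sigma(\mu)/\gamma^2. \tag{6}$$

*Partitions.* For a partition of $V$, let $w_c(i,j)$ be the density of color $c$ between the parts of $i$ and $j$. The partition is *$\xi$-regular* if, for all colors $c$ and all $A,B\subseteq V$,

$$\Big|\sum_{A\times B}(\mathbf 1_c-w_c)\Big|\le\xi n^2 .$$

Every partition has a $\xi$-regular refinement with at most $4^{1/\xi^2}$ times as many parts (Frieze and Kannan, 1999). Indeed, splitting along a violating $A,B$ raises $\sum_c\mathbb Ew_c^2\le1$ by more than $\xi^2$.

Let $\rho=\varepsilon/(100R)$ and $\mathcal P_0=\{V\}$. Let $\mathcal P_{r+1}$ be such a $\xi_r$-regular refinement of $\mathcal P_r$, where

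$$\alpha_r=\frac{\varepsilon}{100|\mathcal P_r|},\qquad \xi_r=\frac\gamma4\Big(\frac{\alpha_r\rho}R\Big)^3 .$$

Let $I,J$ be independent uniform vertices. The entropy of $c(I,J)$ given their $\mathcal P_r$-parts is nonincreasing in $r$ and lies in $[0,\log R]$. So for some $r\le\lceil100\log R/\varepsilon\rceil$, it drops by at most $\varepsilon/100$ from $r$ to $r+1$. Fix this $r$, and call $\mathcal P_r$ *coarse* and $\mathcal P_{r+1}$ *fine*.

The recursion gives $\xi_r\ge\xi_*$ for a number $\xi_*$ that depends only on $d$ and $\varepsilon$ and satisfies $1/\xi_*\le\operatorname{tow}(O(\varepsilon^{-1}\log R))$. We show that

$$\sigma(\mu)\le\gamma^2(\xi_*/6)^3\quad\Longrightarrow\quad\operatorname{dist}(\mu)<\varepsilon .$$

If $n<6/\xi_*$, every slack has $\ell_1$ norm at most $\sqrt{q\sigma(\mu)}\le\gamma$, and Lemma 2 applies. Otherwise (6) gives $\beta\le\xi_r$, which we now assume.

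*Clean triples.* A color is *frequent* in an ordered pair of fine parts if its density there is at least $\rho$. Every such pair has a frequent color. A triple of fine parts is *clean* if every choice of frequent colors for its three pairs is good.

In the density of a given colored triangle, replace the three indicators $\mathbf 1_c$ by the corresponding $w_c$, one at a time. By regularity, each replacement changes the density by at most $\xi_r$. Sum over the color triples that are not good. It follows that the fine parts of three independent uniform vertices are unclean with probability at most

$$(\beta+3R^3\xi_r)/\rho^3\le\gamma\alpha_r^3. \tag{7}$$

*New tables.* Independently for each $i$, draw a uniform vertex from its coarse part if that part has at least $\alpha_rn$ vertices, and from $V$ otherwise. Let $X_i$ be the fine part of the drawn vertex. Each draw has density at most $1/\alpha_r$ relative to a uniform vertex. So by (7), for *every* three distinct $i,j,k$, the triple $(X_i,X_j,X_k)$ is unclean with probability at most $\gamma$.

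Let $\pi_{ij}=c(i,j)$ if this color is frequent in $(X_i,X_j)$. Otherwise let $\pi_{ij}$ be the average of the frequent colors there. Then $\pi_{ji}=\pi_{ij}^\top$. By convexity, $(\pi_{ij},\pi_{jk},\pi_{ik})$ is good whenever $(X_i,X_j,X_k)$ is clean.

Put $\mu'_{ij}=\mathbb E\pi_{ij}$. Let $\mu_T'$ be the expectation of a distribution witnessing goodness, chosen arbitrarily in the unclean case. Every slack of $\mu'$ then has $\ell_1$ norm at most $4\gamma$. By Lemma 2, $\operatorname{dist}(\mu')\le\varepsilon/5$.

*Closeness.* Let $P$ be the joint law of $c(I,J)$ and the fine parts of $I$ and $J$. Let $Q$ be the joint law of $c(I,J)$ and the fine parts of two vertices redrawn independently from the coarse parts of $I$ and $J$. Then $\mathrm{KL}(P\|Q)$ equals the entropy drop, which is at most $\varepsilon/100$.

The event $B$ that the color is not frequent in the two fine parts has $P(B)\le R\rho=\varepsilon/100$. The Hellinger bound $(\sqrt{P(B)}-\sqrt{Q(B)})^2\le\mathrm{KL}(P\|Q)$ gives $Q(B)\le4\varepsilon/100$.

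Small coarse parts contain at most $\varepsilon n/100$ vertices, and conditioning on $I\ne J$ costs a factor of at most $3/2$. Therefore

$$\frac1m\sum_e\|\mu_e-\mu_e'\|_1\le\gamma+2\cdot\frac32\cdot\frac{4\varepsilon+2\varepsilon}{100}<\frac\varepsilon5 ,$$

and $\operatorname{dist}(\mu)<\varepsilon$.

### C.2 Exponential Dependence on the Number of Labels

By Lemma 1 we may assume that $d$ is large and even. Let $n$ be the largest integer with $n\equiv3\pmod 6$ and $n\le e^{d/1024}$. Take a Steiner triple system on $V$. This is a family of triples, called *blocks*, that covers each pair exactly once.

For each block $B$, choose $\psi_B:\chi\to\{\pm1\}$ such that, under the uniform distribution,

$$\mathbb E\psi_B=0,\qquad |\mathbb E\psi_B\psi_{B'}|\le1/8\quad(B\ne B').$$

To see that such functions exist, pair up the labels and give each pair random opposite signs. By Hoeffding's inequality, a given $B,B'$ fails with probability at most $2e^{-d/256}$. There are at most $n^4/72$ pairs of blocks, so some choice succeeds for all of them.

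For $e=\{i,j\}\subset B$, put

$$Z_e=\psi_B(x_i)\psi_B(x_j),\qquad \mu_e=(1-\tfrac25Z_e)\,u_e .$$

*Triples that are not blocks have no slack.* The pairs of such a triple $T$ lie in three distinct blocks. For $i\in T$, let $g_i(x_i)$ be the product of the two functions $\psi_B$ that these pairs use at $i$. Define

$$W=\prod_{i\in T}(g_i-\mathbb Eg_i),\qquad \mu_T=\Big(1-\frac25\sum_{e\subset T}Z_e+\frac25W\Big)u_T .$$

Averaging over one label removes $W$ and two of the $Z_e$, so the pair marginals of $\mu_T$ are the tables $\mu_e$. For nonnegativity, note that $\prod_ig_i=\prod_eZ_e$, so

$$\Big|W-\prod_eZ_e\Big|\le(9/8)^3-1<\frac12 .$$

Any three signs satisfy $\sum_eZ_e-\prod_eZ_e\le2$. Hence $\mu_T\ge0$.

Give the blocks arbitrary distributions. They form a $1/(n-2)$ fraction of all triples, so $\sigma(\mu)\le4/(n-2)=e^{-\Omega(d)}$.

*Every block is far from consistent.* On a block, $\sum_{e\subset B}Z_e\ge-1$ for every labeling. However, $\sum_{e\subset B}\langle Z_e,\mu_e\rangle=-6/5$. So any point of $\mathbb L_3$ differs from $\mu$ by at least $1/5$ on the pairs of each of the $m/3$ blocks, and $\operatorname{dist}(\mu)\ge1/15$. ∎
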